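# A Short Proof of Scalable $k$-Clique Estimation with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of $k$-cliques in a graph has large global sensitivity, so an accurate private estimate needs noise adapted to the input. Nguyen, Mishra and Vullikanti turn the ladder function of this count into a smooth bound on its local sensitivity, and calibrate the noise to a fast approximation of that bound. Their proof combines binomial estimates, two Turán-shadow samplers, diamond sampling and a search for the sample size.

We give a short, self-contained proof. Vandermonde's identity writes the ladder as a nonnegative linear form, and Pascal's rule bounds the effect of changing an edge. This gives smoothness, and also shows that the bound tolerates a large *additive* error in the local sensitivity. Plain enumeration can then replace all the sampling, in time $O(nD^k+m+n)$ on graphs of degeneracy $D$, which is only one part of the original time bound. One constant in the original privacy theorem must be corrected: we show that the theorem fails with the printed value.

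## 1 Introduction

A single edge can lie in $\binom{n-2}{k-2}$ cliques of size $k$, and noise of that magnitude overwhelms the clique count of a sparse graph. Smooth sensitivity [NRS07] and ladder functions [ZCP+15] allow much less noise on typical inputs. The difficulty is to compute the noise scale quickly.

Nguyen, Mishra and Vullikanti [NMV26] address this with the algorithm FastCliqueDP. It uses a smooth bound $S$ that depends on the local sensitivity $L$ and on the largest number $a$ of common neighbors of two vertices. Their main result has three parts:

- Estimates of $L$ and $a$ give an upper approximation $\tilde S$ of $S$ (their Theorem 4.2).
- Laplace noise of scale $2\tilde S/\epsilon$ gives $(\epsilon,\frac{e^{\epsilon/2}+5}{2}\delta)$-differential privacy (their Theorem 4.4).
- $\tilde S$ can be computed within the bounds of Table 1 (their Theorems 4.7 and 4.18).

| Method | [NMV26] | This paper |
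|---|---|---|
| Black-box | $\tilde O\big(\sum_{u,v}T_{\mathcal B}(G(A_{uv}))+m+n\big)$, plus diamond sampling | $\tilde O\big(\sum_{u,v}T_{\mathcal B}(G(A_{uv}))\big)$ |
| Direct | $O(nD^k+m+n)$, plus clique, near-clique and diamond sampling | $O(nD^k+m+n)$ |

*Table 1: Expected time to estimate $L$ and $a$. Here $T_{\mathcal B}$ is the time of a non-private approximate clique counter. The other notation is in Section 3.*

**Our contributions.**

(1) We derive smoothness (Lemma 2) and the approximation guarantee (Theorem 3) from three elementary properties of one function (Lemma 1). Privacy (Theorem 5) then follows by comparing two Laplace densities. We assume no lemma of [NMV26], and we use neither the ladder theorem nor the approximate smooth sensitivity theorem as a black box.

(2) We remove the longest part of the original proof. The samplers are there to estimate $L$ and $a$ with small *relative* error. Lemma 1 shows that an additive error of $\binom{a}{k-3}$ in $L$ is harmless. Two short enumerations (Lemmas 8 and 9) achieve this and find $a$ exactly. The direct time bound is thus proved for a new subroutine, which never errs.

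(3) We correct a constant. Algorithm 1 of [NMV26] sets the smoothing and approximation parameters to $\beta=\gamma=16\epsilon/\log(2/\delta)$. The privacy theorem is false for that value (Appendix A), and the 16 presumably belongs in the denominator. We prove the theorem whenever $\beta+\gamma\le\epsilon/(2\ln(2/\delta))$. This is the budget of their own Theorem 3.5, specialized to an exact count.

## 2 Related work

Smooth upper bounds and their use with Laplace noise are due to Nissim, Raskhodnikova and Smith [NRS07]. Our Lemma 4 is a version of their argument; see also [BS19]. Nguyen et al. [NHSV23] showed that the smooth bound may be approximated, and estimated $a$ by diamond sampling. Blocki et al. [BGMZ23] treated approximate queries. The clique ladder, and the two inequalities behind it that we reprove in Lemma 2, come from Zhang et al. [ZCP+15].

The closest work is [NMV26]. From it we take the mechanism, the cutoff $T$, the use of $2\lambda-1\le\lambda^2$ in Theorem 3, and the median argument in Section 4.1. Johnson, Near and Song [JNS18] also truncate a smoothing maximum using a polynomial with nonnegative coefficients.

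Listing cliques in sparse graphs goes back to Chiba and Nishizeki [CN85]. Tabulating subsets of out-neighborhoods is a standard device for degenerate graphs; see, for example, [DGMR23]. To our knowledge, the additive tolerance and its use to eliminate sampling are new.

## 3 Preliminaries

Fix $k\ge3$ and put $r=k-2$. Constants in $O(\cdot)$ may depend on $k$. The graph $G$ has $n\ge k$ vertices, $m$ edges, degeneracy $D$, and $f(G)$ cliques of size $k$.

For distinct vertices $u,v$, let $A_{uv}$ be their set of common neighbors. Let $\ell_{uv}$ be the number of $r$-cliques in the induced graph $G(A_{uv})$. Adding or deleting $uv$ changes $f$ by exactly $\ell_{uv}$. Set
$$L=\max_{u\ne v}\ell_{uv},\qquad a=\max_{u\ne v}|A_{uv}|,\qquad GS=\binom{n-2}{r}.$$
Then $L$ is the local sensitivity of $f$, and $L\le GS$. Primes mark the same quantities for a graph $G'$.

**Differential privacy.** Write $G\sim G'$ if the graphs have the same vertices and differ in one edge. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(G)\in E]\le e^\epsilon\Pr[M(G')\in E]+\delta$ for all $G\sim G'$ and all events $E$. The distribution $\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$.

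**Smooth bounds.** A function $S$ is a *$\beta$-smooth upper bound* if $S(G)\ge L$ and $S(G')\le e^\beta S(G)$ for all $G\sim G'$. For $\beta>0$, the function used in [NMV26] is
$$S(G)=\max_{t=0,\dots,T}e^{-\beta t}\min\left\{L+\binom{a+t}{r}-\binom ar,\ GS\right\},\qquad T=\left\lceil\frac{(r-1)e^\beta+1}{e^\beta-1}\right\rceil.\tag{1}$$
The minimum in (1) is the ladder function. We use only the following property of $T$, so any larger cutoff also works:
$$\frac{r}{T+1}\le1-e^{-\beta}.\tag{2}$$

**Approximate notions.** A random $\tilde X$ is a *$(\gamma,\delta)$-upper approximation* of $X$ if $X\le\tilde X\le e^\gamma X$ with probability at least $1-\delta$. Given real estimates $\tilde L,\tilde a\ge0$, let $\tilde S$ be (1) with $\tilde L,\tilde a$ in place of $L,a$. Here $\binom xj=x(x-1)\cdots(x-j+1)/j!$ for real $x$. Evaluating $\tilde S$ takes $O(T)$ arithmetic operations. This cost is common to all methods and is left out of Table 1.

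## 4 Approach

We write $S$ as a monotone function of a nonnegative vector. Changing an edge, making a relative error and making an additive error each become a coordinatewise inequality between vectors.

**Smooth upper bound on the local sensitivity.** For $z=(z_0,\dots,z_r)$ define
$$F_t(z)=\sum_{i=0}^r z_i\binom ti,\qquad \Phi(z)=\max_{t=0,\dots,T}e^{-\beta t}\min\{F_t(z),GS\}.$$
Vandermonde's identity $\binom{a+t}{r}=\sum_{i=0}^r\binom a{r-i}\binom ti$ holds for all real $a$. Hence
$$S(G)=\Phi(z(L,a)),\qquad\text{where}\quad z(L,a)=\left(L,\binom a{r-1},\dots,\binom a0\right),$$
and likewise $\tilde S=\Phi(z(\tilde L,\tilde a))$. Define the *Pascal step* $z^+$ by $z_i^+=z_i+z_{i+1}$, with $z_{r+1}=0$.

**Lemma 1.** *For nonnegative vectors $z,z'$ and $\gamma\ge0$:*

1. *if $z\le z'$, then $\Phi(z)\le\Phi(z')$;*
2. *$\Phi(e^\gamma z)\le e^\gamma\Phi(z)$;*
3. *$\Phi(z^+)\le e^\beta\Phi(z)$.*

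*Proof.* Parts 1 and 2 hold for each $t$ separately. Pascal's rule gives $F_t(z^+)=F_{t+1}(z)$. So $e^{-\beta}\Phi(z^+)$ is the maximum that defines $\Phi(z)$, taken over $t=1,\dots,T+1$ instead. By (2), for every $i\le r$,
$$\binom Ti=\Big(1-\frac i{T+1}\Big)\binom{T+1}i\ge e^{-\beta}\binom{T+1}i.$$
Thus $F_{T+1}(z)\le e^\beta F_T(z)$, and the term $t=T+1$ is at most the term $t=T$. ∎

**Lemma 2.** *$S$ is a positive $\beta$-smooth upper bound.*

*Proof.* The term $t=0$ equals $L$. The term $t=r$ is positive, and $r\le T$ by (2).

Let $G$ and $G'$ differ in the edge $e$, and fix a pair $\{u,v\}$. If this pair is $e$, then $G(A_{uv})$ does not change. Otherwise $e$ has an endpoint $x\notin\{u,v\}$, and $G(A_{uv})$ and $G'(A'_{uv})$ coincide once $x$ is removed. Counting the cliques with and without $x$ separately gives
$$a'\le a+1,\qquad L'\le L+\binom a{r-1}.$$
By Pascal's rule, $z(L',a')\le z(L,a)^+$. Now apply parts 1 and 3 of Lemma 1. ∎

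**Theorem 3 (Approximation).** *For all $\beta,\gamma>0$, we have $S\le\tilde S\le e^\gamma S$ under either of the following conditions.*

- **(M)** *$L\le\tilde L\le e^\gamma L$, and either $\tilde a=a$ or $2(r-2)\le a\le\tilde a\le e^{\gamma/(2r)}a$.*
- **(A)** *$L\le\tilde L\le L+\binom a{r-1}$, $\tilde a=a$, and $\gamma\ge\beta$.*

*Proof.* Put $z=z(L,a)$ and $\tilde z=z(\tilde L,\tilde a)$. Under (A) we have $z\le\tilde z\le z^+$, and Lemma 1 applies.

Under (M) it suffices, by Lemma 1, to show $z\le\tilde z\le e^\gamma z$. This is clear for coordinate $0$, and for all coordinates if $\tilde a=a$. Otherwise let $\lambda=e^{\gamma/(2r)}$. For $0\le i\le r-2$ we have $a\le2(a-i)$, so
$$0\le a-i\le\tilde a-i\le(a-i)+(\lambda-1)a\le(2\lambda-1)(a-i)\le\lambda^2(a-i).$$
Multiplying over $i<j$ gives $\binom aj\le\binom{\tilde a}j\le\lambda^{2j}\binom aj\le e^\gamma\binom aj$ for every $j\le r-1$. ∎

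In [NMV26], $\tilde L$ is a $(\gamma,\delta_L)$-upper approximation of $L$, and $\tilde a$ is a $(\gamma/(2r),\delta_a)$-upper approximation of $a$. A fallback, described after their Algorithm 1, computes $a$ exactly whenever $e^{-\gamma/(2r)}\tilde a<2(r-2)$. So (M) holds with probability at least $1-\delta_L-\delta_a$, which gives their Theorem 4.2.

Some provision for small $a$ is necessary (Appendix A). For $\gamma\le1$, rounding $\tilde a$ down can replace the fallback, because $a<2(r-2)$ then forces $\tilde a-a\le a/(2r-1)<1$.

> **Algorithm 1** (FastCliqueDP of [NMV26], with the constant corrected)
>
> **Input:** $G$, $k$, $\epsilon>0$, $\delta\in(0,1)$.
>
> 1. Independently of $G$, fix $\beta,\gamma>0$ with $\beta+\gamma\le\rho:=\epsilon/(2\ln(2/\delta))$.
> 2. By any method, compute $\tilde L,\tilde a$ that satisfy (M) or (A) with probability at least $1-\delta$.
> 3. Return $f(G)+\mathrm{Lap}(2\tilde S/\epsilon)$.

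Sections 4.1 and 4.2 implement step 2. Appendix B checks that the original sampler for $L$ can also be used.

**Lemma 4.** *Let $\delta\le2/e$. Suppose $s,s'>0$, $|\mu-\mu'|\le s'$ and $|\ln(s/s')|\le\rho$. Then for every event $E$,*
$$\Pr[\mu+\mathrm{Lap}(2s/\epsilon)\in E]\le e^\epsilon\Pr[\mu'+\mathrm{Lap}(2s'/\epsilon)\in E]+e^{\epsilon/2}\delta/2.$$

*Proof.* Let $\Lambda=\ln(2/\delta)\ge1$, so that $\rho\le\rho\Lambda=\epsilon/2$. For an output $y$, put $h=\epsilon|y-\mu|/(2s)$. By the triangle inequality, the log-ratio of the first density to the second at $y$ is at most
$$\frac\epsilon2+\ln\frac{s'}s+\Big(\frac s{s'}-1\Big)h\ \le\ \frac\epsilon2+\max\{\rho,\ (e^\rho-1)h\}.$$
The inequality holds because the last two terms on the left cannot both be positive.

Since $(e^\rho-1)(1-\rho)\le\rho$, the right side is at most $\epsilon$ whenever $h\le(1-\rho)\Lambda=\Lambda-\epsilon/2$. Under the first distribution, $h$ is exponential with mean 1. It therefore exceeds this threshold with probability at most $e^{\epsilon/2-\Lambda}=e^{\epsilon/2}\delta/2$. ∎

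**Theorem 5 (Privacy).** *Algorithm 1 is $(\epsilon,\frac{e^{\epsilon/2}+4}{2}\delta)$-DP, and hence $(\epsilon,\frac{e^{\epsilon/2}+5}{2}\delta)$-DP.*

*Proof.* The claim is vacuous for $\delta>2/e$. Otherwise run step 2 independently on $G\sim G'$. Both runs succeed with probability at least $1-2\delta$. When they do, Lemma 2 and Theorem 3 give
$$|f(G)-f(G')|\le L'\le\tilde S',\qquad 0<\tilde S\le e^\gamma S\le e^{\beta+\gamma}S'\le e^\rho\tilde S',$$
and symmetrically $\tilde S'\le e^\rho\tilde S$. Apply Lemma 4 to each such outcome and average. The remaining outcomes contribute at most $2\delta$. ∎

**Approximate clique counts.** The same lemma gives Theorem 4.5 of [NMV26]. We use the noise scale of their Theorem 3.5; their Algorithm 2 prints an extra factor $\eta$.

**Corollary 6.** *Suppose $\tilde f\in(1\pm\eta)f$ with probability at least $1-\delta_f$, where $\eta\le1/2$ and $4\eta+\beta+\gamma\le\rho$. Put $c=\eta/(1-\eta)$ and $s=2(c\tilde f+\tilde S)$. Then $\tilde f+\mathrm{Lap}(2s/\epsilon)$ is $(\epsilon,\frac{e^{\epsilon/2}+4}{2}\delta+2\delta_f)$-DP.*

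*Proof.* If all estimates succeed on $G\sim G'$, then $|\tilde f-\tilde f'|\le2\eta f'+(1+\eta)|f-f'|\le s'$. Hence $s\le(2c+e^{\beta+\gamma})s'\le e^\rho s'$, since $2c\le4\eta$. The symmetric bound also holds. Conclude as in Theorem 5. ∎

### 4.1 Black-box approximation of the local sensitivity

Let $\alpha=(e^\gamma-1)/(e^\gamma+1)$. Let $\mathcal B$ be any algorithm that, given the number of vertices of a graph $H$ and query access to $H$, estimates its number of $r$-cliques within a factor $1\pm\alpha$ with probability at least $2/3$. Write $T_{\mathcal B}(H)$ for its expected time. In [NMV26], $\mathcal B$ is the algorithm of [ERS18]. As there, we do not charge for supplying the inputs $G(A_{uv})$ to $\mathcal B$.

**Theorem 7.** *A $(\gamma,\delta)$-upper approximation of $S$ can be computed in expected time*
$$O\Big(T+\log(n/\delta)\sum_{u\ne v}T_{\mathcal B}(G(A_{uv}))\Big).$$

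*Proof.* The numbers $|A_{uv}|$ are among the inputs to $\mathcal B$, so we may take $\tilde a=a$. For each pair, take the median of $R=\lceil18\ln(n^2/\delta)\rceil$ independent runs. By Hoeffding's inequality, it lies outside $(1\pm\alpha)\ell_{uv}$ with probability at most $e^{-R/18}\le\delta/n^2$.

Let $\tilde L$ be the largest median divided by $1-\alpha$. Since $(1+\alpha)/(1-\alpha)=e^\gamma$, a union bound gives (M) with probability at least $1-\delta$. ∎

### 4.2 Direct estimation of the local sensitivity

Order the vertices by repeatedly deleting one of minimum degree, in time $O(m+n)$ [MB83]. The set $N^+(v)$ of later neighbors of any vertex $v$ then has size at most $D$. We keep edges, lists and nonzero counters in hash tables. This is the only use of randomness, and it affects only the running time.

**Lemma 8.** *The value $a$ can be computed exactly in expected time $O(nD^3+m+n)$.*

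*Proof.* Call a pair $\{x,y\}$ a *fork* if it lies in some $N^+(w)$. Scanning the pairs in every $N^+(w)$ takes $O(nD^2)$ steps. It lists each fork together with those common neighbors that precede both of its vertices. The other common neighbors lie in $N^+(x)\cup N^+(y)$, and are found in time $O(D)$ per fork. We now know $A_{xy}$ for every fork.

If $u<v$ is not a fork, then $A_{uv}\subseteq N^+(u)$, so $|A_{uv}|\le D$. We are therefore done if some fork has at least $D$ common neighbors.

Otherwise, loop over all $u$, all pairs $\{x,y\}\subseteq N^+(u)$, and all $v\in A_{xy}$. This takes at most $nD^3$ steps and meets each non-fork $u<v$ exactly $\binom{|A_{uv}|}2$ times. So we know every value $|A_{uv}|\ge2$. If there is none, then $a=1$ when some vertex has degree at least two, and $a=0$ otherwise. ∎

**Lemma 9.** *Given $a$, a number $\tilde L$ with $L\le\tilde L\le L+\binom a{r-1}$ can be computed in expected time $O(nD^k+m+n)$.*

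*Proof.* If $r=1$ then $L=a$, so assume $r\ge2$. For an $r$-clique $Q$, let $N(Q)$ be its set of common neighbors. Then $\ell_{uv}$ is the number of $Q$ with $u,v\in N(Q)$.

List the at most $nD^r$ cliques of size $r+1$ by testing the $r$-subsets of each $N^+(v)$. Removing one vertex from each of them, in every possible way, produces all the nonempty lists $N(Q)$. Their total length is $O(nD^r)$.

*Case 1: $a\le D^2$.* Since $Q$ has at least two vertices, $|N(Q)|\le a\le D^2$. Scanning all pairs in every $N(Q)$ thus finds $L$ exactly, in time $O(nD^{r+2})=O(nD^k)$.

*Case 2: $a>D^2$.* For each $Q$, scan only the ordered pairs $(u,v)$ of distinct vertices of $N(Q)$ in which $v$ comes after the first vertex of $Q$. There are at most $D$ choices of $v$, so this takes time $O(nD^{r+1})$.

Let $c_{uv}$ be the number of times $(u,v)$ is met. A clique $Q$ counted by $\ell_{uv}$ is missed only if $Q\subseteq N^+(v)$. Hence $c_{uv}\le\ell_{uv}\le c_{uv}+\binom Dr$. The number $\tilde L=\max_{u\ne v}c_{uv}+\binom Dr$ therefore satisfies
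$$0\le\tilde L-L\le\binom Dr\le D\binom D{r-1}\le\binom{D^2}{r-1}\le\binom a{r-1}.$$
For the next-to-last inequality, split $D^2$ points into $D$ blocks of size $D$, and choose $r-1\ge1$ points within one block. ∎

**Theorem 10.** *For $\gamma=\beta$, a number $\tilde S$ that always satisfies $S\le\tilde S\le e^\gamma S$ can be computed in expected time $O(nD^k+m+n+T)$. All of Algorithm 1 runs within the same bound.*

*Proof.* Lemmas 8 and 9 give condition (A) of Theorem 3. The count $f(G)$ is found by testing the $(k-1)$-subsets of each $N^+(v)$. ∎

With $\beta=\gamma=\rho/2$ we have $T=O(1+\epsilon^{-1}\log(2/\delta))$. The bound of Theorem 10 is then no larger than that of Theorem 4.18 in [NMV26].

## 5 Conclusions

The inequality $\Phi(z^+)\le e^\beta\Phi(z)$ is used twice: it makes $S$ smooth, and it lets $S$ absorb an additive error in $L$. When $a\le D^2$, the local sensitivity can be computed exactly within the time budget. When $a>D^2$, the cliques that are expensive to count fit inside the permitted error. Our comparison with [NMV26] concerns proved bounds only. We ran no experiments, and sampling may be faster on particular networks.

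## Appendix

The proofs above do not depend on this appendix.

### A Two necessary qualifications

**The printed constant does not give privacy.** Take $\epsilon=1$, $\delta=10^{-5}$ and $\beta=\gamma=16/\log(2/\delta)$. Then $e^\beta>2$, whether the logarithm is natural or binary. Let $G$ have a single edge, and let $G'$ add a second edge adjacent to it. Neither graph has a $k$-clique.

The two ladders are $\min\{\binom tr,GS\}$ and $\min\{\binom{t+1}r,GS\}$, so $S(G')\ge e^\beta S(G)>2S(G)$. On $G$ we have $L=a=0$, so successful multiplicative estimates are exact and $\tilde S=S(G)$. On $G'$, successful estimates give $\tilde S'>2S(G)$.

Consider the event that the output exceeds $2S(G)\ln(1/\delta)$ in absolute value. Its probability is at most $2\delta$ on $G$, and at least $(1-\delta)\sqrt\delta>300\delta$ on $G'$. The claimed guarantee would allow at most $2e\delta+\frac{\sqrt e+5}{2}\delta<9\delta$.

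**Small $a$ needs separate treatment.** Take the graph $G'$ above with $k=5$, $n\ge6$ and $\beta=\gamma=6\ln3$. Then $L=0$, $a=1$ and $S=e^{-2\beta}$. The estimates $\tilde L=0$ and $\tilde a=3=e^{\gamma/(2r)}a$ give $\tilde S\ge3e^{-\beta}>e^\gamma S$.

### B The original sampling subroutine

We check that Max.Clique.Pair of [NMV26] returns an upper approximation of $L$, so that Theorem 5 covers it too. We use two published facts.

- The Turán-shadow sampler for size $j$ returns each $j$-clique with probability exactly $1/w$, for a known number $w$ [JS20, Claim 4.3].
- If $Z$ is binomial with mean at most $\mu$ and $0<\theta\le1$, then $\Pr[|Z-\mathbb EZ|>\theta\mu]\le2e^{-\theta^2\mu/3}$ (Bernstein's inequality).

Let $Q$ range over the $r$-cliques of $G(A_{uv})$. For an edge $uv$, the subroutine takes $j=k$ and counts samples of the form $Q\cup\{u,v\}$. For a non-edge $u<v$, it takes $j=k-1$ and counts samples of the form $Q\cup\{v\}$. In both cases a sample counts for the pair with probability $\ell_{uv}/w$.

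Let $J$ be the set of edges or the set of non-edges, ignoring an empty set, and put $X=\max_{uv\in J}\ell_{uv}$. A round with parameters $\tau>0$ and $\theta,p\le1/2$ draws $R=\lceil3w\ln(2|J|/p)/(\theta^2\tau)\rceil$ samples. It reports $Y$, which is $w/R$ times the largest count. Apply the tail bound with $\mu=R\max\{X,\tau\}/w$ and take a union bound over $J$. With probability at least $1-p$,
$$|Y-X|\le\theta\max\{X,\tau\}.\tag{3}$$

The subroutine starts with $\tau\ge\max\{X,1\}$ and runs rounds with $\theta=1/2$, multiplying $\tau$ by $3/4$ until $Y\ge3\tau/2$. We also stop if $\tau<1$, a case its pseudocode leaves open. It then runs a final round at $\tau/3$ with $\theta=\min\{\alpha,1/2\}$.

Suppose (3) holds in every round. Then $Y\ge3\tau/2$ forces $\tau\le X$. Stopping at $\tau<1$ gives either $\tau\le X$ or $X=0$, and in the latter case $Y=0$ always. So the final round has $Y\in(1\pm\theta)X$. Divide by $1-\theta$ and take the larger of the two results, for edges and non-edges. This gives $L\le\tilde L\le e^\gamma L$, except with probability at most the sum of the values $p$ over all possible rounds.

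Finally, once $\tau\le X/3$, (3) forces a stop. Each such round thus stops with probability at least $1/2$, while $R$ grows by a factor of about $4/3$ per round. For $X>0$, the expected number of samples is therefore $O(w\log(|J|/p)/(\theta^2X))$, with $p$ and $\theta$ the smallest values used. This is the count behind the two sampling terms in Theorem 4.18 of [NMV26].
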